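# How Much Does Zero-Reward Data Sharing Cost in Offline Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data sharing (UDS) gives reward zero to every transition that lacks a label and then runs a conservative offline reinforcement learning (RL) method. Yu et al. (2022) showed that UDS improves on the behavior policy up to a reward bias and a sampling error. With horizon $H$ and $n$ samples per state-action pair, their sampling error has order $H^2\sqrt{|\mathcal S|/n}$. How large are these two costs really? We show that for the same algorithm, with regularization strength $\alpha\le H$, the sampling error is $\widetilde O(\min\{H^{3/2}/\sqrt n,\ H^3/(\alpha n)\})$. The reward bias is also of second order: it is quadratic in the relative variation of the labeled fraction. The guarantee holds against any fixed comparison policy and for arbitrary counts, with no coverage assumption. A subsampling rule that keeps one label for every $\lceil H\rceil$ transitions removes the bias term. Lower bounds show that each source of error has the right order, and that with this rule zero rewards are minimax optimal up to a logarithm, even among methods that learn a reward model.

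## 1 Introduction

In many applications of offline RL, transitions are plentiful and reward labels are scarce. UDS (Yu et al., 2022) responds in the simplest way: it writes zero wherever a reward is missing. The extra transitions improve the estimate of the dynamics, while the false rewards distort the objective. Theorem 4.1 of Yu et al. expresses this tradeoff through three terms: a reward bias, a sampling error and a policy improvement term.

That theorem leaves the true size of the tradeoff open. Its sampling error decays as $n^{-1/2}$ and grows with the number of states. Its bias term involves unknown rewards, and later work has treated this bias as a constant cost that only a reward model can avoid (Hu et al., 2023). What does UDS actually lose, and would a reward model lose less?

In this paper, we answer both questions in the tabular setting of the original theorem. An error in the model affects a comparison between two policies only to the extent that their trajectories differ. We show that this effect is linear in a distance between the two trajectory distributions, whereas the conservative objective earns a margin that is quadratic in the same distance. Only the square of the model error then remains, whether the error comes from sampling or from false rewards.

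Our main contribution is a stronger policy improvement guarantee for unmodified UDS (Theorem 4.1). It removes a factor $\sqrt{|\mathcal S|H}$ from the $n^{-1/2}$ rate, improves that rate to $n^{-1}$, makes the reward bias quadratic, and drops the coverage assumption. We then give a reweighting that eliminates the bias term for any labeled and unlabeled distributions (Theorem 4.2), and we prove matching lower bounds (Theorem 4.3).

## 2 Related Work

**Offline RL with unlabeled data.** The guarantee of Yu et al. (2022) extends the safe policy improvement bounds of Laroche et al. (2019) and Kumar et al. (2020). Hu et al. (2023) replace zero rewards by a pessimistic reward model and obtain square-root rates in linear MDPs. Zhu et al. (2025) also impute pessimistic rewards. Li et al. (2023) show that pessimistic methods tolerate wrong rewards when staying within the data support already implies good behavior. We analyze zero rewards themselves and assume nothing about data quality.

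**Sharp rates and regularization.** The factor $H^{3/2}$ is known for unregularized planning with a generative model (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020) and for pessimistic offline RL (Li et al., 2024). Regularization gives $1/n$ rates in contextual bandits (Zhao et al., 2025) and in offline Q-learning (Hao et al., 2026).

Closest to our sampling bound is Liu (2026a), who proves the rate $\min\{\sqrt{H^3/n},H^3/(\alpha n)\}$, up to logarithms, for the KL-regularized plug-in policy when every pair has $n\gtrsim H$ samples. Liu (2026b) treats offline data by adding pessimistic penalties, with a cubic horizon factor when $\alpha\ge1.4H$. The shape of our rate is therefore known for KL regularization with correct rewards. We establish it without added penalties for arbitrary counts, with an average of $1/n$ in place of a uniform count. We also cover the $\chi^2$ regularizer used by UDS, and missing or false rewards. Liu measures the regularized value in the true MDP. Like Yu et al., we bound the ordinary return and measure divergence in the empirical MDP, so neither result contains the other.

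**Techniques.** Our proofs use several known ideas.

- We pin one Q-value to decouple the learned policy from the data, following the absorbing-MDP arguments of Agarwal et al. (2020) and Li et al. (2020).
- Lemma A.5 is a finite-sample form of empirical likelihood (Owen, 1990). It uses the duality of Honda and Takemura (2010) and the universal portfolio argument (Cover, 1991; Blum and Kalai, 1999), which Agrawal et al. (2021) combined in this way.
- Lemma A.1 is a relative of Jayram's (2009) subadditivity inequality for Hellinger distance.
- Foster and Krishnamurthy (2021) change measure through triangular discrimination, and Laidlaw et al. (2025) control proxy rewards by a $\chi^2$ change of measure.
- That a constant labeling frequency only rescales the target is familiar from positive-unlabeled learning (Elkan and Noto, 2008).

## 3 Preliminaries

**Offline RL.** We consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, kernel $P$, mean reward $r$, initial distribution $\rho$ and discount $\gamma\in[0,1)$. Observed rewards lie in $[0,1]$. Write $H=1/(1-\gamma)$, $x=(s,a)$ and $\pi_s=\pi(\cdot|s)$. The expected discounted return of $\pi$ is $J(\pi)$.

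**Labeled and unlabeled data.** The combined dataset has $n(x)\ge0$ transitions from $x$, of which $m(x)$ carry reward labels. Put
$$n_+=\max\{n,1\},\qquad m_+=\max\{m,1\},\qquad f=m/n_+,\qquad N=\sum_xn(x)\ge1 .$$
The counts are fixed and different transitions are independent. By conditioning on the state-action pairs, this covers labeled and unlabeled datasets drawn i.i.d. from any two distributions.

The effective behavior policy is $\beta(a|s)=n(s,a)/n(s)$, where $n(s)=\sum_an(s,a)$. It is uniform if $n(s)=0$. All policies are stationary and use only actions in the support of $\beta$.

**UDS.** Let $\widehat P$ and $\widehat r$ be the empirical kernel and mean reward after missing rewards are set to zero. Thus $\mathbb E\,\widehat r=fr$. An unobserved pair is given a self-loop and reward zero. Let $\widehat J(\pi)$ and $\widehat d^\pi$ be the return and normalized discounted occupancy in this empirical MDP, started from $\rho$.

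Define $D(\pi)=\mathbb E_{s\sim\widehat d^\pi}D_s(\pi_s)$, where
$$D_s(p)=\sum_a\frac{(p(a)-\beta(a|s))^2}{\beta(a|s)} .$$
This $\chi^2$ divergence is the $D_{\mathrm{CQL}}$ of Kumar et al. (2020). Our upper bounds also allow $D_s(p)=\mathrm{KL}(p\|\beta_s)$. As in Yu et al., UDS with parameter $\alpha>0$ returns
$$\widehat\pi=\arg\max_\pi\ \widehat J(\pi)-\alpha HD(\pi).\tag{1}$$
We take the unique policy that solves (1) from every initial state, which is the limit of regularized value iteration.

## 4 How Much Zero Rewards Cost

We first analyze UDS as it stands, then show how to reweight the data, and finally ask whether any method can do better. All three results use the function
$$\Phi_\theta(\eta)=\min\{\eta,\ \eta^2/\theta\}.$$

### 4.1 A Sharp Analysis of UDS

**Theorem 4.1 (Second-order policy improvement guarantee for UDS).** *Fix $\alpha>0$, $\delta\in(0,1)$ and a policy $\pi$, which may depend on the true MDP and on the counts. Let*
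$$L=16\log\frac{3HN(1+1/\alpha)}{\delta},\qquad \nu=\tfrac12\big(\widehat d^{\pi}+\widehat d^{\widehat\pi}\big).$$
*Let $c_\pi=1$ if $\pi=\beta$ or the divergence is KL, and $c_\pi=1/2$ otherwise. With probability at least $1-\delta$, simultaneously for all $\lambda>0$,*
$$J(\widehat\pi)\ \ge\ J(\pi)-\zeta+\underbrace{\lambda\alpha H\big(c_\pi D(\widehat\pi)-D(\pi)\big)}_{\text{(c): policy improvement}},\qquad \zeta=4\,\Phi_{\lambda\alpha}(B_\lambda+\sigma_\lambda+\tau)+\frac{3\tau^2}{H},\tag{2}$$
*where*
$$\underbrace{B_\lambda^2=H^2\operatorname{Var}_\nu\big((1-\lambda f)r\big)}_{\text{(a): reward bias}},\qquad \underbrace{\sigma_\lambda^2=\lambda^2H^2L\,\mathbb E_\nu\frac{f}{n_+},\qquad\tau^2=\gamma H^3L\,\mathbb E_\nu\frac1{n_+}}_{\text{(b): sampling error}} .$$
*Let $\mathrm{RewardBias}_\lambda=H\langle\widehat d^{\pi}-\widehat d^{\widehat\pi},(1-\lambda f)r\rangle$. On the same event, $\zeta$ may be replaced by*
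$$\mathrm{RewardBias}_\lambda+4\,\Phi_{\lambda\alpha}(\sigma_\lambda+\tau)+3\tau^2/H,\tag{3}$$
*or, when $\lambda=1$, by*
$$\mathrm{RewardBias}_1+2H^2\,\mathbb E_\nu\sqrt{L/n_+}.\tag{4}$$

The proof is in Appendices A.2–A.5. The scale $\lambda$ belongs to the analysis only and can be chosen after seeing the data. Since $B_\lambda^2\le H^2\mathbb E_\nu(1-\lambda f)^2$, inequality (2) gives a lower bound on $J(\widehat\pi)-J(\beta)$ that is computable from the data and $\rho$.

To compare with Yu et al., take $\pi=\beta$ and $\lambda=1$. Then $\mathrm{RewardBias}_1$ and (c) are exactly their terms (a) and (c). Apart from reward noise, the sampling error in their proof has order
$$\gamma H^2C_{P,\delta}\ \mathbb E_{s\sim\widehat d^{\widehat\pi}}\sqrt{|\mathcal A|\,(1+D_s(\widehat\pi_s))/n(s)},$$
where $C_{P,\delta}$ is an $\ell_1$ concentration constant, of order $\sqrt{|\mathcal S|}$ in general. By Cauchy–Schwarz,
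$$\mathbb E_{a\sim p}\,n(s,a)^{-1/2}\le\sqrt{|\mathcal A|(1+D_s(p))/n(s)} .$$
So (4) already replaces $C_{P,\delta}$ by $\sqrt L$, and (3) improves the horizon and the rate.

There is one structural difference. Yu et al. account for the behavior policy's error by doubling that of $\widehat\pi$, whereas $\nu$ includes both policies. For general counts both are needed (Appendix A.7).

**Table 1.** Sampling error when every pair has $n$ samples and $\alpha\le H\le n$, ignoring logarithms.

| Result | Counts allowed by the theorem | Missing rewards | Sampling error |
|---|---|---|---|
| Yu et al. (2022) | every pair observed | yes | $H^2\sqrt{\lvert\mathcal S\rvert/n}$ |
| Liu (2026a), KL | $\gtrsim H$ at every pair | no | $\min\{H^{3/2}/\sqrt n,\ H^3/(\alpha n)\}$ |
| Theorem 4.1, $\chi^2$ or KL | arbitrary | yes | $\min\{H^{3/2}/\sqrt n,\ H^3/(\alpha n)\}$ |

The theorem sharpens each of the three cases that Yu et al. discuss.

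**(I) Similar labeled and unlabeled distributions.** Suppose that $(1-\kappa)\bar f\le f\le\bar f$ on the support of $\nu$, with $\bar f>0$ and $\kappa<1$. Taking $\lambda=1/\bar f$ gives $B_\lambda\le\kappa H/2$ and $\sigma_\lambda^2\le H^2L\,\mathbb E_\nu[1/m]$. The false rewards cost $O(\kappa^2H^2\bar f/\alpha)$, which is quadratic in the mismatch $\kappa$. The improvement term is multiplied by $1/\bar f$.

**(II) Unlabeled data with low rewards.** Suppose that $r\le\varepsilon$ wherever $f<1$. Then $B_1\le\varepsilon H/2$, so the false rewards cost $O(\min\{\varepsilon H,\ \varepsilon^2H^2/\alpha\})$.

**(III) Long horizons.** When $f$ is constant and $\lambda=1/f$, we have $\tau\le\sigma_\lambda$ as soon as $n\ge Hm$. Thus $H$ transitions per label make the dynamics no more costly than the reward noise. The earlier analysis called for order $H^2$.

### 4.2 Removing Reward Bias by Balancing the Data

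Cases (I) and (III) suggest keeping the labeled fraction near $1/H$ everywhere. Let
$$k=\lceil H\rceil,\qquad j(x)=\min\{m(x),\lfloor n(x)/k\rfloor\}.$$
*Balanced UDS* prepares the data as follows, without looking at rewards or next states.

- If $j(x)\ge1$, it keeps $j(x)$ labeled transitions with their rewards and $(k-1)j(x)$ other transitions with reward zero.
- If $j(x)=0$, it keeps all transitions from $x$ with reward zero.

The retained transitions at $x$ receive equal weights with total $n(x)$, so $\beta$ is unchanged. The method then solves (1).

**Theorem 4.2 (Balanced UDS has no bias term).** *In the setting of Theorem 4.1, let $\widehat\pi$, $\nu$ and $D$ refer to the balanced data. Using the original counts, define*
$$\eta^2=L\ \mathbb E_\nu\Big[\frac{H^2}{m_+}+\frac{H^3}{n_+}\Big].$$
*With $\theta=k\alpha$ and probability at least $1-\delta$,*
$$J(\widehat\pi)\ge J(\pi)-100\,\Phi_\theta(\eta)-12\eta^2/H+\theta H\big(c_\pi D(\widehat\pi)-D(\pi)\big).$$

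The proof is in Appendix A.6. The theorem assumes no relation between the labeled and unlabeled distributions. The reweightings derived by Yu et al. depend on the occupancy of the learned policy, whereas this one uses only the counts and the horizon.

### 4.3 Can Reward Prediction Do Better?

For integers $1\le m\le n$, put $\eta(m,n)=\min\{H,\sqrt{H^2/m+H^3/n}\}$.

**Theorem 4.3 (Lower bounds).** *There is a universal constant $c>0$ such that the following statements hold for the $\chi^2$ divergence, every $\gamma\in[1/2,1)$ and every $\theta>0$.*

1. *Fix a probability vector $(\rho_i)_{i\le I}$, integers $1\le m_i\le n_i$, and any algorithm, with output $\pi_{\rm alg}$. There is an MDP with $I$ disjoint components, the $i$-th entered with probability $\rho_i$ and having counts $(m_i,n_i)$ at every pair, and there is a policy $\pi$, such that*
$$\mathbb E\Big[J(\pi)-J(\pi_{\rm alg})+\theta H\big(\tfrac12D(\pi_{\rm alg})-D(\pi)\big)\Big]\ \ge\ c\sum_i\rho_i\,\Phi_\theta\big(\eta(m_i,n_i)\big).$$
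2. *For all $1\le m\le n$, there is an MDP with counts $(m,n)$ at every pair on which UDS with $\alpha=\theta m/n$ satisfies $J(\widehat\pi)\le J(\beta)-c\,\Phi_\theta(\eta(m,n))$ with probability at least $c$.*
3. *For all $0\le m'<m\le n$, let $\kappa=1-m'/m$. There is a deterministic MDP with $n$ transitions at every pair, of which $m$ or $m'$ are labeled, on which UDS with $\alpha=\theta m/n$ satisfies $J(\widehat\pi)\le J(\beta)-c\,\Phi_\theta(\kappa H)$.*

The proof is in Appendix A.7. Suppose that $\theta\le H$. Parts 2 and 3 show that Theorem 4.1, with $\lambda=n/m$, has the right order in reward noise, transition noise and reward bias, up to the logarithm $L$.

Part 1 applies to every algorithm, including those that fit a reward model. On these instances $\nu$ gives mass $\rho_i$ to component $i$. For balanced UDS with $\alpha=\theta/k$, the bracketed quantity never exceeds $2H$, because $\theta HD(\widehat\pi)\le k\widehat J(\widehat\pi)\le H$. Theorem 4.2 with small $\delta$ therefore bounds its expectation. The upper and lower bounds agree up to a logarithmic factor in two regimes:

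- for all uniform counts;
- for all count profiles with $H^2/m_i+H^3/n_i\le\theta^2$.

In these regimes, reward prediction cannot improve on balanced UDS in the worst case by more than that factor.

## 5 Discussion

We have shown that conservative regularization makes UDS pay only the square of its model error, once that error is below the effective regularization strength $\lambda\alpha$. This holds for the bias of zero rewards as well as for sampling error, and balancing the labeled fraction removes the bias term.

The results have limits. They concern tabular MDPs and independent transitions, and we claim optimality only for $\lambda\alpha\le H$ and up to logarithms. Like the original theorem, our bound involves the empirical occupancy of the learned policy. It certifies the policy that UDS returns, but it does not promise that this policy stays in well-sampled regions. Extending the analysis to dependent trajectories and function approximation remains open.

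## A Proofs for the Analysis of UDS and Balanced UDS

We first develop inequalities for path distributions and compute the margin earned by the regularizer. We then replace the true kernel by a surrogate that is close to $\widehat P$ and nearly preserves the two returns of interest. The theorems are proved last.

### A.1 Notation and Assumptions

We use only the sampling model of Section 3. The upper bound proofs never use the formula for $\beta$. They hold for any reference policy that does not depend on the observed rewards and next states.

For a kernel $K$, let $d_K^\pi$ be the normalized occupancy. Let $V_K^\pi$ and $J_K(\pi)=H\langle d_K^\pi,r\rangle$ be the value and return with the true reward, and write $V^\pi=V_P^\pi$. For any functions $z$ on pairs and $V$ on states, telescoping gives
$$H\langle d_K^\pi,z\rangle-\langle\rho,V\rangle=H\,\mathbb E_{x=(s,a)\sim d_K^\pi}\big[z(x)+\gamma K_xV-V(s)\big].\tag{5}$$
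Since values lie in $[0,H]$, two standard consequences are
$$J_K(\pi)-J_{K'}(\pi)=\gamma H\,\mathbb E_{x\sim d_K^\pi}\big[(K_x-K'_x)V_{K'}^\pi\big],\tag{6}$$
$$\|V^\pi-V^{\pi'}\|_\infty\le\tfrac12H^2\max_s\|\pi_s-\pi'_s\|_1 .\tag{7}$$

For nonnegative vectors, including scalars, the triangular discrimination is
$$\Delta(u,v)=\sum_i\frac{(u_i-v_i)^2}{u_i+v_i},\qquad 0/0=0 .$$
For probability vectors,
$$\Delta(p,p')\le2,\qquad \|p-p'\|_1^2\le2\Delta(p,p'),\qquad\Delta(p,p')\le2\sum_i\big(\sqrt{p_i}-\sqrt{p'_i}\big)^2\le2\,\mathrm{KL}(p\|p').\tag{8}$$

Let $T$ be an independent time with $\Pr(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Let $\mathbf P_K^\pi$ be the law of the path $(s_0,a_0,\dots,s_T,a_T)$ under $\pi$ and $K$. Its last pair $x_T$ has law $d_K^\pi$.

### A.2 Comparing Path Distributions

**Lemma A.1 (Chain rule).** *For all policies $\pi,\pi'$ and kernels $K,K'$,*
$$\Delta(\mathbf P_K^\pi,\mathbf P_K^{\pi'})\le4H\sum_s\min\{d_K^\pi(s),d_K^{\pi'}(s)\}\,\Delta(\pi_s,\pi'_s),$$
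$$\Delta(\mathbf P_K^\pi,\mathbf P_{K'}^\pi)\le4\gamma H\,\mathbb E_{x\sim d_K^\pi}\Delta(K_x,K'_x).$$

*Proof.* We first show that for numbers $y,z\ge0$ and probability vectors $p,p'$,
$$\Delta(yp,zp')\le\Delta(y,z)+4\min\{y,z\}\,\Delta(p,p').\tag{9}$$
This is an equality if $yz=0$. Otherwise put $h=z/(y+z)$. For scalars with $u+v>0$,
$$\Delta(u,v)=u+v-\frac{4uv}{u+v},\qquad\frac{uv}{u+v}=h^2u+(1-h)^2v-\frac{(hu-(1-h)v)^2}{u+v}.$$
Substituting $u=yp_i$, $v=zp'_i$ and summing gives
$$\Delta(yp,zp')-\Delta(y,z)=\frac{4y^2z^2}{(y+z)^2}\sum_i\frac{(p_i-p'_i)^2}{yp_i+zp'_i}.$$
Now (9) follows from $yz/(y+z)\le\min\{y,z\}$ and $yp_i+zp'_i\ge\min\{y,z\}(p_i+p'_i)$.

Condition on $T$ and reveal the path one coordinate at a time. Apply (9) with $y,z$ the two probabilities of a prefix and $p,p'$ the two conditional laws of the next coordinate. Coordinates with equal conditional laws contribute nothing.

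Both path laws have the same law of $T$, so their discrimination is the average of the conditional ones. After averaging, action $a_i$ has weight $\Pr(T\ge i)=\gamma^i$ and state $s_{i+1}$ has weight $\gamma^{i+1}$. Finally, group prefixes by their last state or pair, and use that a sum of minima is at most the minimum of the sums. ∎

**Lemma A.2 (Errors in a comparison).** *Let $\Delta=\Delta(\mathbf P_K^\pi,\mathbf P_K^{\pi'})$ and $\nu=(d_K^\pi+d_K^{\pi'})/2$. Every function $z$ on pairs satisfies*
$$|\langle d_K^\pi-d_K^{\pi'},z\rangle|\le\sqrt{2\Delta\operatorname{Var}_\nu(z)}.\tag{10}$$
*For any kernel $K'$, with $Y=8\gamma H\,\mathbb E_{x\sim\nu}\Delta(K_x,K'_x)$,*
$$\big|J_{K'}(\pi)-J_{K'}(\pi')-J_K(\pi)+J_K(\pi')\big|\le\tfrac H2\big(\sqrt{2\Delta Y}+Y\big).\tag{11}$$

*Proof.* The inner product in (10) is the sum over paths of $(\mathbf P_K^\pi-\mathbf P_K^{\pi'})(z(x_T)-\mathbb E_\nu z)$. Cauchy–Schwarz with weights $\mathbf P_K^\pi+\mathbf P_K^{\pi'}$ proves (10).

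For (11), factor the probability of a path as $\mathbf P_K^\pi=AW$, where
$$A=\prod_{i\le T}\pi(a_i|s_i),\qquad W=(1-\gamma)\gamma^T\rho(s_0)\prod_{i<T}K(s_{i+1}|x_i).$$
Define $A'$ and $W'$ from $\pi'$ and $K'$ in the same way. All four products have total mass one, so the left side of (11) equals
$$H\Big|\sum(A-A')(W'-W)\big(r(x_T)-\tfrac12\big)\Big|\le\tfrac H2\sum|A-A'|\,|W-W'| .$$
Let $\psi=(W-W')^2/(W+W')$. Lemma A.1, applied to each policy, gives $\sum(A+A')\psi\le Y$. Also $|W-W'|^2\le\psi(2W+|W-W'|)$, which implies $|W-W'|\le\sqrt{2W\psi}+\psi$. Hence
$$\sum|A-A'||W-W'|\le\Big(2\sum\frac{(A-A')^2}{A+A'}W\Big)^{1/2}\Big(\sum(A+A')\psi\Big)^{1/2}+\sum(A+A')\psi\le\sqrt{2\Delta Y}+Y.\qquad∎$$

### A.3 The Margin Earned by the Regularizer

For a vector $q$ of action values, let
$$\Omega_s(q)=\max_p\{\langle p,q\rangle-\alpha D_s(p)\},$$
and let $p_s(q)$ be the unique maximizer. Define the gap $\Gamma_s$ by
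$$\alpha\Gamma_s(p;q)=\Omega_s(q)-\langle p,q\rangle+\alpha D_s(p).$$

The map $\Omega_s$ is 1-Lipschitz in the sup norm and satisfies $\langle\beta_s,q\rangle\le\Omega_s(q)\le\max_aq(a)$. Therefore
$$(\widehat{\mathcal T}Q)(x)=\widehat r(x)+\gamma\sum_{s'}\widehat P(s'|x)\,\Omega_{s'}(Q(s',\cdot))$$
is a $\gamma$-contraction that preserves $[0,H]^{\mathcal S\times\mathcal A}$. Let $\widehat Q$ be its fixed point and $\widehat V(s)=\Omega_s(\widehat Q(s,\cdot))$. Identity (5) gives, for every $\pi$,
$$\langle\rho,\widehat V\rangle-\widehat J(\pi)+\alpha HD(\pi)=\alpha H\,\mathbb E_{s\sim\widehat d^\pi}\Gamma_s(\pi_s;\widehat Q(s,\cdot)).\tag{12}$$
In particular $\widehat\pi_s=p_s(\widehat Q(s,\cdot))$, and the optimum of (1) is $\langle\rho,\widehat V\rangle$.

**Lemma A.3 (Curvature).** *For either divergence:*

1. $\|p_s(q)-p_s(q')\|_1\le\|q-q'\|_\infty/\alpha$.
2. $\Delta(p,p_s(q))\le2\Gamma_s(p;q)+D_s(p_s(q))$. *The last term can be dropped if $p=\beta_s$ or the divergence is KL.*

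*Proof.* Write $p^*=p_s(q)$. For KL, the Gibbs formula gives $\Gamma_s(p;q)=\mathrm{KL}(p\|p^*)$. For $\chi^2$, expanding the quadratic around its constrained maximizer gives
$$\Gamma_s(p;q)\ge\sum_a\frac{(p(a)-p^*(a))^2}{\beta(a|s)}.\tag{13}$$
In both cases $\Gamma_s(p;q)\ge\frac12\|p-p^*\|_1^2$. Consequently,
$$\alpha\|p_s(q)-p_s(q')\|_1^2\le\alpha\Gamma_s(p_s(q');q)+\alpha\Gamma_s(p_s(q);q')=\langle p_s(q)-p_s(q'),q-q'\rangle ,$$
which proves part 1.

Part 2 follows from (8) for KL, and directly from (13) for $\chi^2$ with $p=\beta_s$. In the remaining case, fix an action and write $t=|p(a)-p^*(a)|$ and $b=\beta(a|s)$. If $p^*(a)\ge b/2$, its contribution to $\Delta(p,p^*)$ is at most $2t^2/b$. Otherwise its contribution is at most
$$t\le t^2/b+b/4\le t^2/b+(p^*(a)-b)^2/b .$$
Sum over actions and use (13). ∎

**Lemma A.4 (Margin).** *For every policy $\pi$,*
$$\widehat J(\widehat\pi)-\widehat J(\pi)\ge\alpha H\big(c_\pi D(\widehat\pi)-D(\pi)\big)+\tfrac\alpha8\,\Delta\big(\mathbf P_{\widehat P}^{\pi},\mathbf P_{\widehat P}^{\widehat\pi}\big).$$

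*Proof.* Let $\bar\Gamma$ be the expectation on the right side of (12). That identity reads
$$\widehat J(\widehat\pi)-\widehat J(\pi)=\alpha H\big(D(\widehat\pi)-D(\pi)+\bar\Gamma\big).$$
Insert part 2 of Lemma A.3 into Lemma A.1. Bound the minimum by $\widehat d^\pi$ in the gap term and by $\widehat d^{\widehat\pi}$ in the divergence term. This yields
$$\Delta\big(\mathbf P_{\widehat P}^{\pi},\mathbf P_{\widehat P}^{\widehat\pi}\big)\le8H\bar\Gamma+8(1-c_\pi)HD(\widehat\pi).$$
Combining the two displays proves the lemma. ∎

### A.4 A Surrogate for the True Kernel

When $n(x)\ll|\mathcal S|$, the row $\widehat P_x$ can be far from $P_x$. It is nevertheless close to a distribution that agrees with $P_x$ on two prescribed functions.

**Lemma A.5 (Matching two means).** *Let $\widehat p$ be the empirical distribution of $n\ge1$ independent samples from a distribution $p$ on a finite set. Fix an $\mathbb R^2$-valued function $F$ and $\ell>0$. With probability at least $1-e(n+1)^2e^{-\ell}$, there is a distribution $\widetilde p$ with $\widetilde pF=pF$ and $\mathrm{KL}(\widehat p\|\widetilde p)\le\ell/n$.*

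*Proof.* Restrict to the support of $p$ and center $F$ so that $pF=0$. Let $\mathcal G$ be the set of nonnegative functions of the form $g=1+\langle v,F\rangle$ with $v\in\mathbb R^2$. It is closed and convex, with dimension at most two. It is also bounded, because $pg=1$.

Write $\Lambda(g)=\prod_{i\le n}g(S_i)$ for the samples $S_i$. Then $\mathbb E\Lambda(g)=1$ for each $g\in\mathcal G$. Let $g^*$ maximize $\Lambda$, and let $U$ be the uniform distribution on $\mathcal G$ within its affine hull.

For $t=1/(n+1)$, the set $(1-t)g^*+t\mathcal G$ has $U$-measure at least $t^2$. On this set $\Lambda\ge(1-t)^n\Lambda(g^*)\ge\Lambda(g^*)/e$. Thus
$$\Lambda(g^*)\le e(n+1)^2\int\Lambda\,dU .$$
By Markov's inequality, $\Lambda(g^*)\le e^\ell$ with the stated probability.

Since $\Lambda(g^*)\ge\Lambda(1)=1$, the function $g^*$ is positive on the samples. Put $p_0=\widehat p/g^*$ on the samples and $p_0=0$ elsewhere. First-order optimality of $g^*$ for $\log\Lambda$ says that $\max_{g\in\mathcal G}p_0g=1$. Equivalently,
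$$\max\big\{\langle v,p_0F\rangle:\ -\langle v,F(s)\rangle\le1\text{ for all }s\big\}=1-\textstyle\sum_sp_0(s).$$
Linear programming duality supplies $y\ge0$ with $yF=-p_0F$ and $\sum_sy(s)=1-\sum_sp_0(s)$. So $\widetilde p=p_0+y$ is a distribution with $\widetilde pF=0$. Since $\widetilde p\ge p_0$,
$$\mathrm{KL}(\widehat p\|\widetilde p)\le\tfrac1n\log\Lambda(g^*)\le\ell/n .\qquad∎$$

We want to match $V^\pi$ and $V^{\widehat\pi}$, but the second function depends on the data. It depends on the samples from $x$ only through the scalar $\widehat Q(x)$, so a one-dimensional grid suffices.

**Lemma A.6 (Surrogate kernel).** *Fix $\pi$ as in Theorem 4.1. With probability at least $1-\delta$, we have $(\widehat r-fr)^2\le Lf/n_+$ at every pair, and there is a kernel $\widetilde P$ such that*
$$\Delta(\widehat P_x,\widetilde P_x)\le\frac{L}{2n_+(x)}\ \text{ for all }x,\qquad J_{\widetilde P}(\pi)=J(\pi),\qquad|J_{\widetilde P}(\widehat\pi)-J(\widehat\pi)|\le\frac{\gamma H^2}{2N}.$$

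*Proof.* **Pinning one value.** Fix an observed pair $x$ and $u\in[0,H]$. Consider the operator that outputs $u$ at $x$ and agrees with $\widehat{\mathcal T}$ elsewhere. It is a $\gamma$-contraction. Let $Q^{x,u}$ be its fixed point and put $\pi^{x,u}_s=p_s(Q^{x,u}(s,\cdot))$. This policy does not depend on the samples from $x$.

By uniqueness of fixed points, $Q^{x,\widehat Q(x)}=\widehat Q$. Moreover,
$$\|Q^{x,u}-Q^{x,u'}\|_\infty\le\max\big\{|u-u'|,\ \gamma\|Q^{x,u}-Q^{x,u'}\|_\infty\big\},$$
so this norm is at most $|u-u'|$. Lemma A.3 and (7) now give
$$\|V^{\pi^{x,u}}-V^{\widehat\pi}\|_\infty\le\frac{H^2}{2\alpha}\,|u-\widehat Q(x)|.\tag{14}$$

**The good event.** Let $\ell=L/4$ and $M=\lceil H^2N(1+1/\alpha)\rceil$. Take as a grid the midpoints of $M$ equal subintervals of $[0,H]$. For each observed $x$ and each grid point $u$, condition on the samples from the other pairs and apply Lemma A.5 to $P_x$ with $F=(V^\pi,V^{\pi^{x,u}})$.

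For each observed $x$, Hoeffding's inequality also gives $(\widehat r-fr)^2\le\ell f/(2n)$, except with probability at most $2e^{-\ell}$. At unobserved pairs $\widehat r=fr=0$. There are at most $N$ observed pairs, so the total failure probability is at most
$$\big(eNM(N+1)^2+2N\big)e^{-\ell}\le24H^2N^4(1+1/\alpha)\,e^{-\ell}\le\delta .$$

**Constructing the kernel.** For observed $x$, choose a grid point within $H/(2M)$ of $\widehat Q(x)$, and let $\widetilde P_x$ be the corresponding distribution from Lemma A.5. For unobserved $x$, put $\widetilde P_x=P_x$. The bound on $\Delta(\widehat P_x,\widetilde P_x)$ follows from (8) in both cases.

At every pair $\widetilde P_xV^\pi=P_xV^\pi$. At the chosen grid point, the right side of (14) is at most $H/(4N)$. Hence $|(\widetilde P_x-P_x)V^{\widehat\pi}|\le H/(2N)$ for all $x$. Both claims about returns follow from (6). ∎

### A.5 Performance Guarantee for UDS: Proof of Theorem 4.1

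Work on the event of Lemma A.6, which does not depend on $\lambda$. Write $\Delta=\Delta(\mathbf P_{\widehat P}^\pi,\mathbf P_{\widehat P}^{\widehat\pi})$ and $\theta=\lambda\alpha$.

**Bounding the transition error.** Apply (11) with $K=\widehat P$ and $K'=\widetilde P$. Here
$$Y\le4\gamma HL\,\mathbb E_\nu[1/n_+]=4\tau^2/H^2 .$$
Since $n_+\le N$, we also have $\gamma H^2/(2N)\le\tau^2/H$. Therefore
$$J(\widehat\pi)-J(\pi)\ge J_{\widehat P}(\widehat\pi)-J_{\widehat P}(\pi)-\sqrt{2\Delta}\,\tau-3\tau^2/H.\tag{15}$$

**Bounding the reward error.** The decomposition $r=\lambda\widehat r+(1-\lambda f)r+\lambda(fr-\widehat r)$ gives
$$J_{\widehat P}(\widehat\pi)-J_{\widehat P}(\pi)=\lambda\big(\widehat J(\widehat\pi)-\widehat J(\pi)\big)-\mathrm{RewardBias}_\lambda+\lambda H\langle\widehat d^{\widehat\pi}-\widehat d^\pi,fr-\widehat r\rangle.\tag{16}$$
By (10) and Lemma A.6, the last term is at least $-\sqrt{2\Delta}\,\sigma_\lambda$. By (10) again, $|\mathrm{RewardBias}_\lambda|\le\sqrt{2\Delta}\,B_\lambda$.

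**Absorbing the errors.** Combining (15), (16) and Lemma A.4 gives
$$J(\widehat\pi)-J(\pi)\ge\theta H\big(c_\pi D(\widehat\pi)-D(\pi)\big)-\mathrm{RewardBias}_\lambda+\frac{\theta\Delta}8-\sqrt{2\Delta}\,(\sigma_\lambda+\tau)-\frac{3\tau^2}H .$$
For $0\le\Delta\le2$ and any $\eta\ge0$,
$$\sqrt{2\Delta}\,\eta-\theta\Delta/8\le\min\{2\eta,\ 4\eta^2/\theta\}\le4\Phi_\theta(\eta).$$
Taking $\eta=\sigma_\lambda+\tau$ proves (3). Bounding the bias first and taking $\eta=B_\lambda+\sigma_\lambda+\tau$ proves (2).

**The first-order form.** Let $E=\mathbb E_\nu\sqrt{L/n_+}$. By (8), $\|\widehat P_x-\widetilde P_x\|_1\le\sqrt{L/n_+(x)}$. By (6), the two errors $|J_{\widehat P}-J_{\widetilde P}|$ at $\pi$ and $\widehat\pi$ then sum to at most $\gamma H^2E$. The grid error $\gamma H^2/(2N)$ is also at most $\gamma H^2E$.

At $\lambda=1$, the last term of (16) is at least $-2HE$. These errors total $2H(1+\gamma H)E=2H^2E$, and Lemma A.4 gives (4). ∎

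### A.6 Why Does Balancing Remove the Bias? Proof of Theorem 4.2

Apply Theorem 4.1 to the retained data with reference policy $\beta$ and $\lambda=k$. Equal weights within a pair do not change $\widehat P$ or $\widehat r$, and the smaller dataset size can only decrease $L$.

Let $n'$ and $f'$ be the retained count and labeled fraction. Put $w=1/m_++H/n_+$, so that $\eta^2=H^2L\,\mathbb E_\nu w$. There are two cases at each pair.

- If $j\ge1$, then $n'=kj$ and $f'=1/k$. Hence $1-kf'=0$, $k^2f'/n'=1/j$ and $H/n'\le1/j$. Moreover $1/j\le\max\{1/m,2k/n\}\le4w$.
- If $j=0$, then $n'=n$ and $f'=0$. Either $m=0$ or $n\le k-1<H$, so $w\ge1$. Hence $(1-kf')^2r^2\le w$ and $H/n'_+\le w$.

It follows that $B_k\le\eta$, $\sigma_k\le2\eta$ and $\tau\le2\eta$. Substituting into (2) and using $\Phi_\theta(5\eta)\le25\Phi_\theta(\eta)$ proves the theorem. ∎

### A.7 Are the Bounds Tight? Proof of Theorem 4.3

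**One component.** There are two actions and five states $s_0,s_1,s_2,s_+,s_-$. The initial state $s_0$ has reward zero, and its two actions lead to $s_1$ and $s_2$ respectively. Elsewhere the two actions have identical laws. The states $s_2,s_+,s_-$ are absorbing, with deterministic rewards $r_2,1,0$.

Given counts $(m,n)$ and $|\varepsilon|\le1/2$, the state $s_1$ has one of two types. The second is a slow-exit construction in the style of Azar et al. (2013).

- *Reward type.* The state is absorbing with Bernoulli$((1+\varepsilon)/2)$ rewards. Put $\bar n=m$. Its value is $V(s_1)=H/2+\varepsilon H/2$.
- *Transition type.* Let $p=\max\{1/H,1/n\}$. The reward is $1/2$, and the state moves to $s_\pm$ with probability $p(1\pm\varepsilon)/2$ and otherwise stays. Put $\bar n=np\ge1$. Its value is
$$V(s_1)=\frac H2+\frac{\gamma p\,\varepsilon H}{2(1-\gamma+\gamma p)} .$$

Choose the type with the smaller $\bar n$. Then
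$$H/\sqrt{\bar n}\ge\eta(m,n)/\sqrt2,\qquad|V(s_1)-H/2|\ge|\varepsilon|H/8 .$$

The behavior policy is uniform. A policy that plays $(\frac12+t,\frac12-t)$ at $s_0$ has return $J(\beta)+tg$, where $g=\gamma(V(s_1)-Hr_2)$. The state $s_0$ is visited exactly once, also in the empirical MDP. So this policy has $HD\ge4t^2$, with equality if it is uniform elsewhere. We will use $\Phi_\theta(b\eta)\ge b^2\Phi_\theta(\eta)$ for $0\le b\le1$.

**Part 1.** In each component take $r_2=1/2$ and $\varepsilon=\xi/(8\sqrt{\bar n})$, with independent uniform signs $\xi$. Fix one component. Then $g=\xi g_0$ with $g_0\ge H/(128\sqrt{\bar n})$. Let $\pi$ be uniform outside $s_0$ and choose $t$ optimally for the true sign. Its regularized gain over $\beta$ is
$$G=\max_{0\le t\le1/2}(tg_0-4\theta t^2)\ge\Phi_\theta(g_0)/16,$$
as the choice $t=\min\{1/2,g_0/(8\theta)\}$ shows.

The KL divergence between the laws of this component's data under the two signs is
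$$2\bar n|\varepsilon|\log\frac{1+|\varepsilon|}{1-|\varepsilon|}\le8\bar n\varepsilon^2=\frac18 .$$
Let $\mu$ be the posterior mean of $\xi$ given all the data and the algorithm's randomness. Then $\mathbb E|\mu|$ is the total variation distance between these two laws, which is at most $1/4$ by Pinsker's inequality.

If the algorithm plays $t$, its conditional expected gain over $\beta$, after subtracting $\frac12\theta HD$, is at most
$$t\mu g_0-2\theta t^2\le|\mu|\big(|t|g_0-2\theta t^2\big)=2|\mu|\Big(\tfrac{|t|}2g_0-4\theta\big(\tfrac{|t|}2\big)^2\Big)\le2|\mu|G .$$
Its expected shortfall in this component is therefore at least $G/2$. Sum over components with weights $\rho_i$, and choose signs for which the shortfall is at least its average.

**The choice made by UDS.** For parts 2 and 3, write $f_0=m/n$, so that $\alpha=f_0\theta$. At $s_0$, UDS maximizes $t\widehat g-4\alpha t^2$ over $|t|\le1/2$, where $\widehat g=\gamma(\widehat V(s_1)-\widehat V(s_2))$. If $g=-g_0<0$ and $\widehat g\ge f_0g_0$, it chooses $t\ge\min\{1/2,g_0/(8\theta)\}$. In that case
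$$J(\widehat\pi)\le J(\beta)-\Phi_\theta(g_0)/8.\tag{17}$$

**Part 2.** Take $\varepsilon=0$ and $Hr_2=H/2+b$, where $b=H/(528\sqrt{\bar n})$. Then $g=-\gamma b$ and $\widehat V(s_2)=f_0(H/2+b)$.

For each action $a$ at $s_1$, define $X_a$ as follows. For the reward type it is the number of labels equal to one minus the number equal to zero. For the transition type it is the number of moves to $s_+$ minus the number of moves to $s_-$. The variable $X_a$ is symmetric, with $\mathbb EX_a^2=\bar n$ and $\mathbb EX_a^4\le\bar n+3\bar n^2\le4\bar n^2$. The Paley–Zygmund inequality gives $\Pr(X_a\ge\sqrt{\bar n}/2)\ge9/128$.

For the transition type, let $Z_a$ be the number of exits from $s_1$. Markov's inequality gives $\Pr(Z_a>32\bar n)\le4/128$. So with probability at least $(5/128)^2$, both actions satisfy $X_a\ge\sqrt{\bar n}/2$ and, for the transition type, $Z_a\le32\bar n$.

Write $\bar X,\bar Z$ for averages over the two actions. The value $\widehat V(s_1)$ is at least the empirical value of $\beta$. On the event above, $\widehat V(s_1)/f_0-H/2$ is therefore at least
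$$\frac{H\bar X}{2m}\ge\frac H{4\sqrt{\bar n}}\qquad\text{or}\qquad\frac{\gamma H\bar X/n}{2(1-\gamma+\gamma\bar Z/n)}\ge\frac H{264\sqrt{\bar n}},$$
according to the type. Both bounds are at least $2b$. Thus $\widehat g\ge f_0\gamma b$, and (17) proves part 2.

**Part 3.** Make $s_1$ absorbing with deterministic reward $1-\kappa/2$, and take $r_2=1$. Label $m'$ transitions per action at $s_2$ and $m$ elsewhere. Then $g=-\gamma H\kappa/2$, while
$$\widehat g=\gamma Hf_0\big((1-\kappa/2)-(1-\kappa)\big)=f_0\gamma H\kappa/2 .$$
Inequality (17) completes the proof. ∎

**Why both occupancies appear.** Label every transition. Make $s_1$ absorbing with reward $1/4$, and give $s_2$ Bernoulli$(1/2)$ rewards with one sample per action. Give every other pair an arbitrarily large common count.

With probability $1/4$, both samples at $s_2$ are zero. If $\alpha\le\gamma H/16$, UDS then never enters $s_2$ and loses $\gamma H/8$ relative to $\beta$. There is no reward bias, and every pair that UDS visits has an arbitrarily large count. Hence $\nu$ cannot be replaced by $\widehat d^{\widehat\pi}$ in Theorem 4.1.
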